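# A SHORT PROOF OF THE HOEFFDING INEQUALITIES FOR CROSS-PRODUCT AVERAGES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We give a short, self-contained proof of Haas's Hoeffding inequalities for the average of a bounded function over the cross product of independent uniform samples from finite sets. The proof covers sampling with and without replacement, for all sample sizes and with the original constants. Its key step is that, by the triangle inequality, an exponential-moment bound for two independent samples passes to their cross product. No decomposition into independent terms, coupling, or convex-order comparison is needed. The same step yields a finite-population correction for sampling without replacement.

**Keywords:** Hoeffding inequality, cross-product average, sampling without replacement, Maclaurin inequality, online aggregation

## 1. Introduction and Summary

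A standard way to estimate the mean $\mu$ of a function $v$ on a finite set is to average $v$ over $n$ uniformly sampled elements. When $a\le v\le b$, Hoeffding [10] shows that this average $\overline Y_n$ satisfies

$$P\{\,|\overline Y_n-\mu|\ge t\,\}\le 2e^{-2nt^2/(b-a)^2} \tag{1.1}$$

for $t>0$, whether the elements are drawn with or without replacement.

For a database query that joins several tables, $v$ has one argument per table. Each table is sampled separately, and $v$ is averaged over all combinations of sampled rows. Terms that share a row are dependent, so (1.1) does not apply. The main theorem of Haas [8, Theorem 2] states that the bound nevertheless holds, with $n$ replaced by the smallest sample size. Under sampling without replacement, fully scanned tables can be left out of the minimum.

We prove this theorem by treating each sample separately and combining the results through the triangle inequality. The rest of this section states the results and compares the argument with earlier ones. Section 2 gives an application, and all proofs are in Section 3.

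### 1.1. Cross-Product Averages

Let $\Lambda=\Lambda_1\times\cdots\times\Lambda_K$, where $K\ge1$ and $\Lambda_k=\{1,\ldots,m_k\}$. Let $v$ be a real-valued function on $\Lambda$, and denote its average over $\Lambda$ by $\mu$. Fix a vector $\mathbf n=(n_1,\ldots,n_K)$ of positive integers. Independently for each $k$, draw $L_{k,1},\ldots,L_{k,n_k}$ uniformly with replacement from $\Lambda_k$, and set

$$\tilde Y_{\mathbf n}=\frac1{n_1\cdots n_K}\sum_{i_1=1}^{n_1}\cdots\sum_{i_K=1}^{n_K}v(L_{1,i_1},\ldots,L_{K,i_K}). \tag{1.2}$$

Define $\tilde Y'_{\mathbf n}$ in the same way from independent uniform samples without replacement, the $k$th having size $\min(n_k,m_k)$. Such a sample *exhausts* $\Lambda_k$ if $n_k\ge m_k$. Set

$$m(\mathbf n)=\min_k n_k\qquad\text{and}\qquad m'(\mathbf n)=\min\{\,n_k:\ n_k<m_k\,\},$$

with the conventions $\min\emptyset=+\infty$ and $e^{-\infty}=0$.

**Theorem 1** (Haas). *Suppose that $a\le v\le b$, where $a<b$. Then*

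$$P\{\,|\tilde Y_{\mathbf n}-\mu|\ge t\,\}\le 2e^{-2m(\mathbf n)t^2/(b-a)^2} \tag{1.3}$$

*and*

$$P\{\,|\tilde Y'_{\mathbf n}-\mu|\ge t\,\}\le 2e^{-2m'(\mathbf n)t^2/(b-a)^2} \tag{1.4}$$

*for all $t>0$ and all $\mathbf n$. The corresponding one-sided bounds hold without the leading factor 2.*

Our proof uses one definition. A *sample* from a finite set $\Omega$ is a random list of elements of $\Omega$, of fixed positive length and possibly with repetitions. For a function $f$ on $\Omega$, write $Sf$ for its average over the sample and $Af$ for its average over $\Omega$. For real $r\ge1$, say that the sample is *worth $r$ draws* if

$$E\big[e^{rSf}\big]\le\big(Ae^{f}\big)^r\qquad\text{for every } f\colon\Omega\to\mathbb R. \tag{1.5}$$

The name reflects the fact that $r$ independent uniform draws give equality.

The *cross product* of two samples is the list of all pairs with one entry from each, counted with multiplicity.

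**Proposition 1.** *If independent samples from $\Omega_1$ and $\Omega_2$ are each worth $r$ draws, then so is their cross product, as a sample from $\Omega_1\times\Omega_2$.*

**Proposition 2.** *A uniform sample of size $n$, with or without replacement, is worth $r$ draws for $1\le r\le n$. A sample without replacement that exhausts $\Omega$ is worth $r$ draws for every $r\ge1$.*

Theorem 1 follows from these propositions by the calculation used for independent observations.

The ingredients are classical. Proposition 2 is essentially Maclaurin's inequality [9, Theorem 52]. The proof of Proposition 1 is the usual argument for tensorizing hypercontractive inequalities (see Bonami [6] and Ahlswede and Gács [1]), applied to the limiting exponential form (1.5). Our contribution is the observation that these two facts suffice for Theorem 1.

For comparison, the proof in [8] has three stages.

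1. Following Hoeffding's treatment of one- and two-sample U-statistics [10, Section 5], the sum in (1.2) is rearranged into cyclic diagonals, each consisting of independent terms.
2. A coupling and the Rao–Blackwell theorem are used to show that $E[\phi(\tilde Y'_{\mathbf n})]\le E[\phi(\tilde Y_{\mathbf n})]$ for convex $\phi$.
3. Exhausted coordinates are removed by a separate reduction.

The second stage can instead be obtained by applying Hoeffding's comparison theorem [10, Theorem 4] to one coordinate at a time, but this moves the work into that theorem. Ai, Kuželka, and Wang [3] treat one-sample U-statistics without replacement, and Blanc [5] simplifies their argument to a direct convex-order comparison with independent terms. Adapted to cross products, that approach merges the stages, but one must still construct a coupling and identify a conditional expectation. Our proof uses none of the three stages. In particular, it neither needs nor reproves the convex-order comparison [8, Theorem 1].

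Closest in form is the recent work of Ai, Chen, Kuželka, and Wang [2]. They prove a bound of the type (1.5) for one-sample U-statistics by induction on the population size, using the inequalities of Hölder and Bernoulli. They do not treat cross products. Other approaches give different exponents. For sampling with replacement, the bounded-differences inequality [11] has $(\sum_k1/n_k)^{-1}$ in place of $m(\mathbf n)$, a loss of a factor $K$ when the sample sizes are equal. Cheng and Barber [7] allow general weights, and their variance factor is likewise a sum over the $K$ coordinates.

### 1.2. A Further Refinement

Proposition 1 does not depend on how the individual samples are drawn. Any improvement of Proposition 2 therefore carries over to cross products. For $1\le n\le m$, set

$$c(n,m)=\sum_{j=0}^{n-1}\frac{m}{m-j},$$

and let $c(\mathbf n)=\min\{\,c(n_k,m_k):\ n_k<m_k\,\}$.

**Theorem 2.** *A uniform sample of size $n$ without replacement from a set of size $m$ is worth $r$ draws for $1\le r\le c(n,m)$. Consequently, under the assumptions of Theorem 1,*

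$$P\{\,|\tilde Y'_{\mathbf n}-\mu|\ge t\,\}\le 2e^{-2c(\mathbf n)t^2/(b-a)^2} \tag{1.6}$$

*for all $t>0$ and all $\mathbf n$.*

We always have $c(\mathbf n)\ge m'(\mathbf n)$, with strict inequality when $2\le m'(\mathbf n)<\infty$. For $K=1$, Serfling's inequality [14] is at least as strong as (1.6), so the interest lies in the case $K\ge2$. Finite-population corrections for one-sample U-statistics appear in [4]. A special case of a conjecture in [2, Remark 2] would replace $c(n,m)$ by $\ln(1-n/m)/\ln(1-1/m)$ for $n<m$; we do not prove that conjecture. The proof of Theorem 1 does not use Theorem 2.

## 2. Application to Online Aggregation

Suppose that $K$ tables are scanned in independent, uniformly random orders, and that the answer to a query is the mean $\mu$ of a function with values in $[a,b]$. SUM and COUNT queries over joins have this form [8, Section 3.1]. For fixed $\mathbf n$ and $p\in(0,1)$, Theorem 2 shows that the interval $[\tilde Y'_{\mathbf n}-\epsilon,\ \tilde Y'_{\mathbf n}+\epsilon]$ contains $\mu$ with probability at least $p$, where

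$$\epsilon=(b-a)\left(\frac1{2c(\mathbf n)}\ln\frac2{1-p}\right)^{1/2}.$$

The interval in [8] has $m'(\mathbf n)$ in place of $c(\mathbf n)$. If the same fraction $\alpha\in(0,1)$ of each table has been scanned, then as the tables grow, the ratio of the new width to the old tends to

$$\left(\frac{\alpha}{-\ln(1-\alpha)}\right)^{1/2}.$$

This ratio is about $0.85$ for $\alpha=0.5$ and about $0.63$ for $\alpha=0.9$.

## 3. Proofs

For $r\ge1$, write $\|X\|_r=(E[|X|^r])^{1/r}$. This norm satisfies the triangle inequality and is nondecreasing in $r$. In this notation, (1.5) reads

$$\|e^{Sf}\|_r\le Ae^f. \tag{3.1}$$

**Proof of Proposition 1.** Let $f$ be a function on $\Omega_1\times\Omega_2$. Let $S_k$ and $A_k$ denote averaging of the $k$th argument over the $k$th sample and over $\Omega_k$, respectively. Then

$$\big\|e^{S_1S_2f}\big\|_r\ \le\ \big\|A_1e^{S_2f}\big\|_r\ \le\ A_1\big\|e^{S_2f}\big\|_r\ \le\ A_1A_2e^f.$$

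For the first inequality, fix the second sample. By independence, (1.5) applies to the first sample and the function $x\mapsto S_2f(x,\cdot)$. Now average over the second sample and take $r$th roots. The second inequality is the triangle inequality for the random variables $e^{S_2f(x,\cdot)}$, $x\in\Omega_1$. The third is (3.1) for the second sample, applied to each function $f(x,\cdot)$. □

We next recall Maclaurin's inequality: if $x_1,\ldots,x_m$ are positive with average $\bar x$, and $1\le n\le m$, then

$$\binom mn^{-1}\sum_{\substack{I\subseteq\{1,\ldots,m\}\\ |I|=n}}\ \prod_{i\in I}x_i\ \le\ \bar x^{\,n}. \tag{3.2}$$

The standard smoothing proof is as follows. Scale so that $\bar x=1$. Unless all the numbers equal 1, choose $x_i<1<x_j$ and replace them by $1$ and $x_i+x_j-1$. This preserves their sum and increases their product by $(1-x_i)(x_j-1)$. With the other numbers fixed, the left side of (3.2) has the form $\beta_0+\beta_1(x_i+x_j)+\beta_2x_ix_j$ with $\beta_2\ge0$, so it does not decrease. Each step increases the number of ones. After at most $m$ steps all the numbers equal 1, and so does the left side.

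**Proof of Proposition 2.** Set $x_i=e^{f(i)}$ for $i\in\Omega$, so that $\bar x=Ae^f$ and $e^{nSf}$ is the product of the $n$ sampled values of $x$. The expectation of this product equals $\bar x^{\,n}$ with replacement, and by (3.2) is at most $\bar x^{\,n}$ without replacement. Hence

$$\|e^{Sf}\|_r\le\|e^{Sf}\|_n\le Ae^f$$

for $1\le r\le n$. If the sample exhausts $\Omega$, then $Sf$ is constant, and the first inequality is an equality for every $r\ge1$. □

The last ingredient is Hoeffding's lemma [10] for a single observation: if $a\le v\le b$ and $\mu=Av$, then

$$Ae^{h(v-\mu)}\le e^{h^2(b-a)^2/8} \tag{3.3}$$

for all real $h$. To see this, let $\psi(h)$ be the logarithm of the left side. Then $\psi(0)=\psi'(0)=0$, and $\psi''(h)$ is the variance of $v$ under weights proportional to $e^{hv}$. This variance is at most the weighted mean of $(v-(a+b)/2)^2$, and hence at most $(b-a)^2/4$. Taylor's theorem gives (3.3).

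**Proof of Theorem 1.** Let $Y=\tilde Y_{\mathbf n}$ (resp., $\tilde Y'_{\mathbf n}$), and let $r\ge1$ be a real number not exceeding $m(\mathbf n)$ (resp., $m'(\mathbf n)$). By Proposition 2, each of the $K$ samples is worth $r$ draws. By $K-1$ applications of Proposition 1, so is their cross product. For $h>0$, Markov's inequality, (1.5) with $f=h(v-\mu)$, and (3.3) give

$$P\{\,Y-\mu\ge t\,\}\le e^{-rht}E\big[e^{rh(Y-\mu)}\big]\le e^{-rht}\big(Ae^{h(v-\mu)}\big)^r\le e^{-rht+rh^2(b-a)^2/8}.$$

At $h=4t/(b-a)^2$, the right side equals $e^{-2rt^2/(b-a)^2}$. Take $r=m(\mathbf n)$ (resp., $r=m'(\mathbf n)$, letting $r\to\infty$ if this is infinite). Replacing $v$ by $-v$ bounds the lower tail, and adding the two bounds gives (1.3) and (1.4). □

Haas remarks that the draws need not be discrete. The proof of (1.3) extends to mutually independent draws with arbitrary laws and measurable $v$ with values in $[a,b]$, where now $\mu=E[\tilde Y_{\mathbf n}]$. Restrict $f$ to bounded measurable functions, and let $A_k$ be integration against the average of the laws of the draws in the $k$th sample. For a single sample, the arithmetic–geometric mean inequality gives $E[e^{nSf}]=\prod_iE[e^{f(L_i)}]\le(Ae^f)^n$. In Proposition 1, the triangle inequality is used in its integral form.

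**Proof of Theorem 2.** Adding a constant to $f$ multiplies both sides of (1.5) by the same factor, so assume that $Ae^f=1$. Let $L_1,\ldots,L_n$ be the successive draws, and set $T_j=f(L_1)+\cdots+f(L_j)$, with $T_0=0$. For $0\le j<n$, two applications of $1+x\le e^x$ give

$$E\big[e^{f(L_{j+1})}\bigm| L_1,\ldots,L_j\big]=\frac{m-\sum_{i\le j}e^{f(L_i)}}{m-j}\le1-\frac{T_j}{m-j}\le e^{-T_j/(m-j)}.$$

By successive conditioning, $E[e^W]\le1$, where

$$W=\sum_{j=0}^{n-1}\left(f(L_{j+1})+\frac{T_j}{m-j}\right).$$

The summands are multiples of Des Raj's ordered estimators [13], and we average them over orderings as in Murthy [12]. Given the unordered set of draws, each $f(L_i)$ has mean $Sf$. Thus $W$ has conditional mean

$$\sum_{j=0}^{n-1}\left(1+\frac j{m-j}\right)Sf=c(n,m)\,Sf.$$

Jensen's inequality now gives $E[e^{c(n,m)Sf}]\le E[e^W]\le1$. This is (1.5) for $r=c(n,m)$, and monotonicity of the norm gives it for $1\le r\le c(n,m)$. Each of the $K$ samples is therefore worth $r$ draws for every real $r$ with $1\le r\le c(\mathbf n)$, the exhausted ones by Proposition 2. The proof of Theorem 1 then yields (1.6). □
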